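# Sharp bounds on information propagation in finite-state multilayer systems at arbitrary timescale ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the layers of a Markov system evolve on infinitely separated timescales, their joint distribution factorizes along minimal propagation paths. We determine the size of the dependencies that this limit erases. For any number of finite-state layers and any disjoint groups $A,B,C$ of them, we compute a product of timescale ratios $\Theta$ from the interaction structure alone. Under an irreducibility condition, the stationary conditional mutual information $I(A;B|C)$ is at most a constant times $\Theta^2$, at all timescale ratios and any coupling strength. The same bound holds at all times if the initial distribution is a strictly positive product. A matching stationary lower bound holds at all ratios on an open set of rates, and asymptotically along every power-law separation for generic rates. The constants depend on the system but not on its timescales. For generic rates, this gives the order of every entry of the mutual information matrix and shows that the limiting factorization misses no conditional independence.

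---

Regulatory circuits, chemical networks and neural populations combine processes of very different speeds. They are usually analyzed by sending the ratios between timescales to zero [1]. In any actual system these ratios are finite. A dependency that disappears in the limit is then merely small, and its size decides whether it can be detected or neglected.

Nicoletti and Busiello [2] described such systems as multilayer networks, with one timescale per layer and triadic interactions between layers. They showed that, at infinite separation, the joint distribution factorizes along feedback links and minimal propagation paths. They later extended this to Gaussian and nonlinear diffusions [3,4]. The discrete model is a continuous-time Bayesian network [5], whose two-timescale limit was obtained by Friedman and Kupferman [6]. Recently, Raiola, Nicoletti and Busiello [7] determined which information rates between trajectories vanish, stay finite or diverge on Gaussian interaction trees. For diffusions without timescale separation, Boege et al. [8] characterized the stationary conditional independences forced by the graph, and trek rules express the covariances of linear models [8,9]. These results do not give the order of magnitude of equal-time conditional dependencies in a general multilayer system.

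Here, we obtain that order for finite-state layers, with any number of timescales and any interaction structure, cycles included. One combinatorial quantity bounds the information from above for all rates satisfying an irreducibility condition, and it is attained by generic rates at stationarity. The conditional structure found in Ref. [2] is its zeroth order. The proof uses backward expansions in the spirit of duality for particle systems [10], the duplicate variables of correlation inequalities [11], d-separation [12], and spanning-forest formulas [13,14].

## Residual information across timescales

Two small examples show what a general rule has to capture. Let each layer have two nodes, labeled by a spin $\sigma_\mu=\pm1$. An unregulated spin flips at rate $1/(2\tau_\mu)$. A spin regulated by layer $\nu$ flips at rate $(1-J\sigma_\mu\sigma_\nu)/(2\tau_\mu)$, with $0<J<1$. By symmetry, the mutual information between two spins is comparable to their squared correlation.

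Take $\tau_1\le\tau_2\le\tau_3$. If the only link is $1\to3$, the stationary moment equations give
$$\langle\sigma_1\sigma_3\rangle=\frac{J\tau_1}{\tau_1+\tau_3}.\tag{1}$$
This fast-to-slow ("direct") link leaves a residual information of order $(\tau_1/\tau_3)^2$. Adding the slow-to-fast ("feedback") link $2\to1$ gives
$$\langle\sigma_1\sigma_3\rangle=\frac{J\tau_1}{\tau_1+\tau_3}+\frac{J^3\tau_2^2\tau_3}{(\tau_1+\tau_2)(\tau_1+\tau_3)(\tau_2+\tau_3)}.\tag{2}$$
The information is now of order $(\tau_2/\tau_3)^2$, which can be much larger, although it still vanishes in the limit. Thus, the residual information across a link is not determined by the timescales at its two ends.

## General dynamics and backward histories

Consider $N$ layers with timescales $\tau_1\le\dots\le\tau_N$, and set $\epsilon_\mu=\tau_\mu/\tau_{\mu+1}\in(0,1]$. Layer $\mu$ has a finite number $M_\mu\ge2$ of nodes, and its state $x_\mu$ is the occupied node. It jumps from $i$ to $j$ at rate $w_\mu^{i\to j}(x)/\tau_\mu$, where
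$$w_\mu^{i\to j}(x)=\sum_{e\in\mathcal E_\mu}w_{\mu,e}^{i\to j}(x_e).\tag{3}$$
The family $\mathcal E_\mu$ lists the sets of other layers that may act jointly on $\mu$. It contains $\emptyset$ and is closed under taking subsets. Sets with at most one element give the additive triadic interactions of Ref. [2], and larger sets allow any functional form. The interaction graph $\mathcal G$ has a link $\nu\to\mu$ when $\{\nu\}\in\mathcal E_\mu$. For fixed $M_\mu$ and $\mathcal E_\mu$, the rate functions $w$ form a finite-dimensional vector space $\mathcal W$.

We call nonnegative rates *admissible* if, for every $\mu$ and every fixed $(x_{\mu+1},\dots,x_N)$, the transitions of layer $\mu$ that have positive rate for some $(x_1,\dots,x_{\mu-1})$ form a strongly connected graph. This means that the effective operators of Ref. [2] are irreducible. Positive rates are always admissible.

At stationarity, the main result of Ref. [2] reads
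$$\lim_{\epsilon\to0}p^{\rm st}(x)=\prod_{\mu=1}^N p_{\mu|\rho(\mu)}\big(x_\mu\,|\,x_{\rho(\mu)}\big).\tag{4}$$
Here $\rho(\mu)$ is the set of layers $\nu>\mu$ that reach $\mu$ by a directed path whose intermediate layers, if any, all have index below $\mu$.

To go beyond Eq. (4), fix disjoint sets of layers $A,B,C$, with $A$ and $B$ nonempty. We trace their present states backward in time, keeping a set of *live* layers whose past still matters.

A *history* $H$ is a finite sequence of steps $(\mu_k,g_k)$. Step $k$ represents an update of layer $\mu_k$ that reads the layers in $g_k$. Starting from $L_0=A\cup B\cup C$, we require
$$\mu_k\in L_{k-1},\qquad g_k\setminus\{\mu_k\}\in\mathcal E_{\mu_k},\qquad L_k=(L_{k-1}\setminus\{\mu_k\})\cup g_k,\tag{5}$$
and the last live set must be empty.

The steps are the vertices of an acyclic graph. For each $\nu\in g_k$, draw an arrow to $k$ from the first step after $k$ on layer $\nu$. The first step on each layer of $L_0$ is a *terminal*, and the terminals of $C$ are *observed*. The history is *open* if some path, traversed regardless of orientation, joins a terminal of $A$ to a terminal of $B$ and uses no arrow leaving an observed vertex. This is d-connection [12] in the graph of the history.

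Step $k$ carries the penalty
$$c_k=\frac{\min_{\nu\in L_{k-1}}\tau_\nu}{\tau_{\mu_k}}\le1,\tag{6}$$
except that $c_k=1$ if $g_k=\emptyset$ and $k$ is not observed. Up to a constant, Eq. (6) is the chance that $\mu_k$ is the first live layer to be updated. Finally, define
$$\theta(H)=\prod_kc_k,\qquad \Theta_{A,B|C}=\max_{H\ \rm open}\theta(H),\tag{7}$$
with $\Theta_{A,B|C}=0$ if no history is open. The maximum is attained, and finding it is a finite shortest-path problem (see Methods).

Let $I(A;B|C)$ be the stationary mutual information between $x_A$ and $x_B$ given $x_C$. We write $\asymp$ for equality up to positive factors that are bounded above and below.

**Theorem.** *Fix $N$, the layer sizes $M_\mu\ge2$, and the families $\mathcal E_\mu$.*

*(a) For every admissible $w$ there is a constant $K$ such that, for all $\tau_1\le\dots\le\tau_N$ and all $A,B,C$,*
$$I(A;B|C)\le K\,\Theta_{A,B|C}^2.\tag{8}$$
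*If the initial distribution is a strictly positive product over layers, the same bound holds at every time $t\ge0$, with $K$ depending also on that distribution.*

*(b) There are $\kappa>0$ and a nonempty open set of positive rates in $\mathcal W$ on which, for all $\tau_1\le\dots\le\tau_N$ and all $A,B,C$,*
$$I(A;B|C)\ge\kappa\,\Theta_{A,B|C}^2.\tag{9}$$

*(c) There is a nonzero polynomial $Q$ on $\mathcal W$ with the following property. Let $w$ be admissible with $Q(w)\ne0$, and let $\epsilon_\mu=\varepsilon^{q_\mu}$ for any real exponents $q_\mu\ge0$. Then, for all $A,B,C$,*
$$I(A;B|C)\asymp\Theta_{A,B|C}^2\qquad\text{as }\varepsilon\to0.\tag{10}$$

We call the rates in (c) *generic*. They include almost all positive rates.

Part (b) cannot hold for almost all rates. If two spins regulate each other, with coupling $J$ on $1\to2$ and $J'$ on $2\to1$, their correlation is $(J\tau_1+J'\tau_2)/(\tau_1+\tau_2)$. For $0<-J'<J$ it changes sign at a finite ratio, and this zero survives small perturbations of the rates.

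## Information propagation at finite separation

For an entry $I_{\mu\nu}$ of the mutual information matrix of Ref. [2], Eq. (7) reduces to a rule for two walkers. Place them on $\mu$ and $\nu$, and move one at a time backward along the links of $\mathcal G$ until they meet. Moving a walker from $\alpha$ while the other sits on $\beta$ has penalty $\min(1,\tau_\beta/\tau_\alpha)$. Then
$$\Theta_{\mu\nu}=\max_{\rm walks}\ \prod_{\rm moves}\min(1,\tau_\beta/\tau_\alpha).\tag{11}$$
After taking logarithms, one shortest-path computation on the $N^2$ pairs of layers gives the generic order of the whole matrix.

Equation (11) reproduces Eqs. (1) and (2). For the cascade $1\to2\to\dots\to N$, the walker on layer 1 cannot move, so $\Theta_{1N}=\prod_{\mu=2}^N\tau_1/\tau_\mu$. With all $\epsilon_\mu=\varepsilon$, generic rates give
$$I_{1N}\asymp\varepsilon^{N(N-1)}.\tag{12}$$
Multiplying the attenuations of the single links would predict the much larger value $\varepsilon^{2(N-1)}$.

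The two extremes of the theorem have simple graphical descriptions. Let $\mathcal G_\rho$ be the acyclic graph with an arrow $\nu\to\mu$ for each $\nu\in\rho(\mu)$.

**Corollary.** *(1) For generic rates, $I(A;B|C)\to0$ as all $\epsilon_\mu\to0$ if and only if $C$ d-separates $A$ from $B$ in $\mathcal G_\rho$.*

*(2) We have $I(A;B|C)=0$ for all admissible rates and all timescales if and only if no undirected path joins $A$ to $B$ in the subgraph of $\mathcal G$ induced by $A\cup B\cup C$ and their ancestors.*

The first statement shows that Eq. (4) is complete: generically, the limit has no further conditional independence. The second is a finite-state counterpart of the theorem of Boege et al. [8].

The theorem also measures the error in the structure of Eq. (4). Let $S_\mu=\{\mu+1,\dots,N\}\setminus\rho(\mu)$. By the chain rule, the smallest Kullback–Leibler divergence from $p^{\rm st}$ to a distribution with that conditional structure is $\sum_\mu I(\mu;S_\mu|\rho(\mu))$, where empty $S_\mu$ are omitted. Its generic order is therefore $\max_\mu\Theta^2_{\mu,S_\mu|\rho(\mu)}$.

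Three principles summarize these results:

1. Updating the fastest live layer is free, and free histories give exactly the propagation rules of Ref. [2].
2. Other updates are penalized against the fastest live layer, however far away it lies in the network.
3. For generic rates, information scales as the squared weight of the best open history.

## Signaling networks and shared environments

In the first signaling architecture of Ref. [2], a receptor $R$ and a storage $S$ regulate a readout $U$, which in turn regulates $S$. For $\tau_U\le\tau_R\le\tau_S$, Eq. (4) gives $I_{RS}=0$ in the limit. In Eq. (11), the walker on $S$ moves to $U$ with penalty $\tau_R/\tau_S$ and then reaches $R$ for free. At constant input, admissible rates thus give $I_{RS}\le K(\tau_R/\tau_S)^2$, and generic rates on this graph attain that order. A faster readout does not reduce it.

Next, let two layers with a common timescale $\tau$ be regulated only by an autonomous environment $E$. If $\tau_E\le\tau$, Eq. (11) gives $\Theta_{12}=\tau_E/\tau$. If $\tau_E\ge\tau$, then $\Theta_{1,2|E}=\tau/\tau_E$. Indeed, an open history must make its observed step while layer 1 or 2 is live, and the history $(E,\emptyset),(1,\{E\}),(2,\{E\}),(E,\emptyset)$ pays nothing else. Generically, both the independence under a fast environment and the conditional independence under a slow one fail at second order in the timescale ratio.

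## Additive and joint regulation

Residual information can distinguish mechanisms with the same interaction graph. Let two autonomous layers 1 and 2 regulate a slower layer 3. In the limit, the three layers are independent. At finite ratios,
$$\Theta_{1,2|3}=\begin{cases}\tau_1\tau_2/\tau_3^2,&\{1,2\}\notin\mathcal E_3,\\ \tau_1/\tau_3,&\{1,2\}\in\mathcal E_3.\end{cases}\tag{13}$$
In an open history, layer 3 must read each regulator while that regulator is live. Joint regulation does so in the single step $(3,\{1,2\})$. Additive regulation needs two steps on layer 3, and the best choice is $(3,\{3,1\}),(1,\emptyset),(3,\{2\}),(2,\emptyset)$. Thus, the scaling of equal-time statistics separates generic joint regulation from every admissible additive mechanism.

## Discussions

We have extended the limiting factorization of a multilayer system to an estimate that holds at all timescale ratios. Since equal timescales are allowed, it also covers systems in which only some layers are separated.

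The result has three limitations. The constants depend on the rates and on the number and sizes of the layers, and we have not controlled their growth. The lower bounds concern stationary states, and special rates, such as those with symmetries or missing intra-layer transitions, may carry less information than generic ones. Finally, the proof uses finite state spaces and time-independent rates, so diffusions and driven systems remain open.

## Methods

Throughout, $K$ and $\kappa$ are positive constants that may change from line to line. They never depend on the timescales, on time, or on the Laplace variable $z$. Logarithms are natural. The generator acting on observables is $\mathcal L=\sum_\mu\mathcal L_\mu/\tau_\mu$.

**Information from two replicas.** For fixed states $\bar x_A,\bar x_B,\bar x_C$, let $\Delta=p_{ABC}\,p_C-p_{AC}\,p_{BC}$, with $p_\emptyset=1$. The information is the divergence of $p_{ABC}$ from $p_{AC}p_{BC}/p_C$. Pinsker's inequality and the $\chi^2$ bound give
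$$\tfrac12\max_{\bar x}\Delta^2\le I(A;B|C)\le\big(\min_xp(x)\big)^{-3}\sum_{\bar x}\Delta^2.\tag{S1}$$

Take two independent copies $x,x'$ of the system. Let $\chi_A$ and $\chi_A'$ be the indicators of $x_A=\bar x_A$ and $x_A'=\bar x_A$, and likewise for $B$. For $\mu\in C$, let the *clamp* $u_\mu$ be the indicator of $x_\mu=x_\mu'=\bar x_\mu$. Then
$$\Delta=\langle F\rangle,\qquad F=\tfrac12(\chi_A-\chi_A')(\chi_B-\chi_B')\prod_{\mu\in C}u_\mu.\tag{S2}$$
The two copies form a multilayer system with $M_\mu^2$ nodes per layer and rates linear in $w$. It is admissible when $w$ is, because Cartesian products of strongly connected graphs are strongly connected.

**Spanning forests.** We use two classical facts about a Markov generator on $n$ states.

A forest is a set of transitions with no cycle and at most one transition leaving each state. Its weight is the product of its rates. The first fact is that $\det(z-\mathcal L)=\sum_jZ_jz^{n-j}$, where $Z_j$ is the total weight of forests with $j$ transitions. Moreover, for an irreducible chain, $p^{\rm st}(x)$ is proportional to the total weight of spanning trees directed to $x$ [13,14].

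The second fact is that every nonzero eigenvalue $\zeta$ satisfies $|\arg\zeta|\ge\pi/2+\pi/n$ [15]. Accordingly, set
$$\Sigma=\{z\ne0:\ |\arg z|\le\pi/2+\pi/(2n)\}.$$

**Lemma 1.** *(i) There are polynomials $f_x(\epsilon,w)$, with sum $f$, such that admissible rates give $p^{\rm st}(x)=f_x/f$ and $f_x(\epsilon,w)\ge f_x(0,w)>0$ on $[0,1]^{N-1}$.*

*(ii) For fixed admissible $w,\tilde w$, we have $|\det(z-\mathcal L_w)|\asymp|\det(z-\mathcal L_{\tilde w})|\neq0$, uniformly in $z\in\Sigma$ and in the timescales.*

*Proof.* Form the list $\ell_1\le\dots\le\ell_{n-1}$ in which $\mu$ appears $(M_\mu-1)M_{\mu+1}\cdots M_N$ times. Transitions of layers $1,\dots,\mu$ preserve $(x_{\mu+1},\dots,x_N)$. A forest therefore has at most $n-M_{\mu+1}\cdots M_N$ of them, which is the number of entries $\ell_i\le\mu$. So the $i$-th smallest layer label in a forest is at least $\ell_i$. The weight of a forest with $j$ transitions is thus $\Lambda_j=\prod_{i\le j}\tau_{\ell_i}^{-1}$ times a monomial in $\epsilon$ and in the rates $w$.

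For every root, some spanning tree of positive weight has exactly the labels $\ell_i$. We build it by induction on $\mu$, within each block of fixed $(x_{\mu+1},\dots,x_N)$ and for any root in that block. Admissibility gives a tree on the nodes of layer $\mu$ directed to the node of the root. Each edge $i\to j$ of this tree has positive rate at some state of the sub-block $x_\mu=i$. Use that transition, and root the tree of the sub-block at that state. Root the remaining sub-block at the prescribed root. This uses $M_\mu-1$ transitions of layer $\mu$ per block, as required.

The chain is therefore irreducible, and dividing the tree weights by $\Lambda_{n-1}$ proves (i). Removing the transitions with the largest labels from such a tree shows that $Z_j\asymp\Lambda_j$ for every $j$. For $z\in\Sigma$ and any eigenvalue $\zeta$, the angular gap gives $|z-\zeta|\asymp|z|+|\zeta|$, and the same holds with $|z|$ in place of $z$. Hence
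$$|\det(z-\mathcal L)|\asymp\det(|z|-\mathcal L)\asymp\sum_j\Lambda_j|z|^{n-j},$$
which proves (ii). ∎

**Reduction of histories.** Every nonterminal vertex of a history has an outgoing arrow. Suppose we delete some arrows and nonterminal vertices so that this remains true. The remaining steps, with their sets $g_k$ reduced, form a history with the remaining graph. Its live sets are contained in the old ones, so its weight is at least as large.

The *degree* of a history is its number of arrows between different layers. A *collider* of a path is an interior vertex at which both path arrows arrive. We call an open history a *comb* if:

- its arrows form a simple path from a terminal of $A$ to a terminal of $B$ (the *spine*), together with one directed path (a *tooth*) from each unobserved collider to an observed vertex;
- the teeth are mutually disjoint and meet the spine only at their starting points;
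- no arrow leaves an observed vertex, and the other terminals of $A\cup B$ are isolated.

**Lemma 2.** *Every open history can be reduced to a comb, without lowering its weight or raising its degree.*

*Proof.* We delete in three stages.

*Stage 1.* Each nonterminal vertex selects one outgoing arrow, taking the intra-layer one if it exists. A vertex has at most one outgoing intra-layer arrow and a terminal has none, so all intra-layer arrows are selected. The selected arrows partition the vertices into trees, each directed to a terminal.

Call two trees adjacent if they are joined by an arrow that does not leave an observed vertex. By openness, a chain of adjacent trees leads from a tree rooted in $A$ to one rooted in $B$. Take a shortest chain, so that its intermediate trees are rooted in $C$. Keep one joining arrow for each consecutive pair, and delete all other unselected arrows. The result has no undirected cycle. The spine is the path between the roots of the first and last trees.

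*Stage 2.* Repeatedly delete nonterminal vertices with only one incident arrow. Apart from isolated terminals, this leaves the spine and, in each intermediate tree, the directed path to the root from the nearest spine vertex $v$. Every other interior spine vertex has its selected arrow on the spine, so only the vertices $v$ can be colliders.

*Stage 3.* If $v$ is not a collider, delete the arrows and interior vertices of its path to the root. The vertex $v$ keeps an outgoing spine arrow. What remains is a comb. ∎

Removing the isolated terminals of $A\cup B$ from a comb shows that
$$\Theta_{A,B|C}=\max_{a\in A,\,b\in B}\Theta_{a,b|C},\tag{S3}$$
where the reverse inequality holds because extra layers of $A\cup B$ can be dropped for free at the start.

The weight of a comb is $\prod_\mu\epsilon_\mu^{n_\mu}$ with integers $n_\mu\ge0$. By Dickson's lemma [16], every subset of $\mathbb N^N$ has finitely many minimal elements. Apply it to the vectors $(n_1,\dots,n_{N-1},\text{degree})$. We obtain a finite set $\mathcal T$ of combs, independent of the timescales, such that each open history $H$ has some $T\in\mathcal T$ with
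$$\theta(T)\ge\theta(H),\qquad\deg T\le\deg H.\tag{S4}$$
In particular, the maximum in Eq. (7) is attained.

**Expansion at weak coupling.** Let $w^0$ be the uncoupled system in which all rates of layer $\mu$ equal $1/M_\mu$. On functions of $(x_\mu,x_\mu')$, its two-replica operator $\mathcal L_\mu$ is diagonalizable, with eigenvalue $0$ on the constants and $-1$ or $-2$ otherwise. It commutes with the exchange of replicas. Choose a basis consisting of $1$ and of eigenfunctions $\phi$ that are even or odd under the exchange, with eigenvalues $-\gamma(\phi)$. We treat the clamp as an additional even symbol, with $\gamma(u_\mu)=2$.

A *factor* is a nonconstant basis function or a clamp. For general $w$, define $R_\mu$ on the factors of layer $\mu$ by
$$\mathcal L_\mu\phi=-\gamma(\phi)\phi+R_\mu\phi.$$
By Eq. (3), $R_\mu\phi$ is a linear combination of products $\prod_{\nu\in g}\psi_\nu$ of nonconstant basis functions, with $g\setminus\{\mu\}\in\mathcal E_\mu$. Each product has the parity of $\phi$. If $\|w-w^0\|\le\delta\le1$, the coefficients are bounded by $K$ for a clamp and by $K\delta$ for any other factor. We take $\delta$ small enough that these rates are positive.

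Let $\langle\cdot\rangle_0$ be the average over two independent copies of a product initial distribution. For $z$ in the sector $\Sigma$ of the two-replica system, set $Y_z[m]=\langle z(z-\mathcal L)^{-1}m\rangle_0$. For a monomial $m=\prod_{\mu\in L}\phi_\mu$, let $\Gamma=\sum_{\mu\in L}\gamma(\phi_\mu)/\tau_\mu$. The identity $Y_z[(z-\mathcal L)m]=z\langle m\rangle_0$ becomes
$$Y_z[m]=\frac{z\langle m\rangle_0}{z+\Gamma}+\sum_{\mu\in L}\frac{1}{\tau_\mu(z+\Gamma)}\,Y_z\Big[(R_\mu\phi_\mu)\prod_{\nu\in L\setminus\{\mu\}}\phi_\nu\Big].\tag{S5}$$

We expand the last bracket into monomials. A product $\psi_\nu\phi_\nu$ of basis functions is expanded in the basis, which preserves parity. A product $\psi_\nu u_\nu$ is a multiple of $u_\nu$, and it vanishes when $\psi_\nu$ is odd. A *move* is a choice of $\mu$, of a product in $R_\mu\phi_\mu$, and of one summand in each of these expansions. Clamps are never created.

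Now expand $F$ into monomials and iterate Eq. (S5). A *term* is a finite sequence of moves closed by the first summand of Eq. (S5). Each nonzero term defines a history as follows.

- Start with a step $(\nu,\emptyset)$ for each layer of $A\cup B$ absent from the initial monomial.
- Record each move as the step $(\mu,g)$. Follow it by $(\nu,\emptyset)$ whenever a product on layer $\nu$ is replaced by a constant.
- At the end, drop the remaining layers in increasing order.

All the added steps have penalty one. Before each move, the live set is the support $L$ of the monomial. Label the arrow that enters a move from layer $\nu$ by $\psi_\nu$, and say that $\psi_\nu$ is *deposited* on the tail of that arrow. The initial factors are deposited on the terminals.

We claim that this history is open. At every vertex, the total parity of the deposits equals that of the incoming labels. For the final steps this holds because $\langle m\rangle_0=0$ if any factor is odd. Consider the subgraph of arrows with odd labels. Its vertices with an odd number of incident arrows are exactly the terminals with an odd initial factor. By Eq. (S2), there is an odd number of these in $A$, and the others lie in $B$. Some component therefore contains an odd number of those in $A$, and by the handshake lemma it also contains a terminal of $B$. No odd arrow leaves an observed vertex, since an odd function annihilates a clamp. This proves the claim.

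On $\Sigma$ we have $|z+\Gamma|\ge\kappa(|z|+\Gamma)$. So the prefactor of a move is at most $K$ times its penalty, and the closing summand is bounded by $K$. At most $N$ moves act on clamps, and each move has boundedly many choices. The terms with $k$ moves thus have total modulus at most $K^{k+1}\delta^{k-N}\Theta_{A,B|C}$. The remainder after $k$ iterations is at most $K^{k+1}\delta^{k-N}\max_m|Y_z[m]|$, where $m$ ranges over finitely many monomials. Fixing $\delta\le1/(2K)$, the series converges absolutely to $Y_z[F]$, and
$$|Y_z[F]|\le K\,\Theta_{A,B|C}\qquad\text{for }z\in\Sigma,\ \|w-w^0\|\le\delta.\tag{S6}$$

**Upper bound at any coupling.** Fix $z\in\Sigma$ and the timescales. By Cramer's rule,
$$w\longmapsto\frac{\det(z-\mathcal L_w)}{\det(z-\mathcal L_{w^0})}\,Y_z[F]$$
is a polynomial on $\mathcal W$ of bounded degree. The constants in Lemma 1(ii) are uniform on compact sets of positive rates. By Eq. (S6), this polynomial is therefore bounded by $K\Theta_{A,B|C}$ on the ball $\|w-w^0\|\le\delta$.

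The supremum on a ball is a norm on the finite-dimensional space of such polynomials, and evaluation at any fixed point is continuous in that norm. Hence the polynomial is bounded by $K\Theta_{A,B|C}$ at any given admissible $w$, with $K$ depending on $w$. Lemma 1(ii) then extends Eq. (S6) to that $w$.

For $t>0$,
$$\Delta(t)=\frac1{2\pi i}\int e^{zt}\,Y_z[F]\,\frac{dz}{z},$$
where the contour follows the boundary rays of $\Sigma$ for $|z|\ge1/t$ and the arc $|z|=1/t$ inside $\Sigma$. The integral of $|e^{zt}|\,|dz|/|z|$ along it is finite and independent of $t$. Thus $|\Delta(t)|\le K\Theta_{A,B|C}$ at all times, and also at stationarity.

By Lemma 1(i), $p^{\rm st}\ge\kappa$. Moreover, the inequality $p(x,t)\ge p^{\rm st}(x)\min_yp(y,0)$ holds at $t=0$ and is preserved by the dynamics. Equation (S1) now proves part (a). ∎

**Rates that attain the bound.** First let all layers have two nodes. For small $\eta>0$, let spin $\mu$ flip at rate $w_\mu/\tau_\mu$, where
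$$w_\mu=\tfrac12\big[1-(2+\sigma_\mu)h_\mu\big],\qquad h_\mu=\sum_{\emptyset\ne e\in\mathcal E_\mu}\eta^{|e|}\prod_{\nu\in e}\sigma_\nu.\tag{S7}$$
Then $\mathcal L_\mu\sigma_\mu=-\sigma_\mu+(1+2\sigma_\mu)h_\mu$. On each layer we use the factors
$$s=\frac{\sigma+\sigma'}2,\qquad d=\frac{\sigma-\sigma'}2,\qquad r=\sigma\sigma',\qquad u=\frac{(1+\sigma)(1+\sigma')}4.$$
Only $d$ is odd. Put $h^\pm=(h\pm h')/2$. Since $\sigma=s+d$ and $\sigma'=s-d$, each $h^\pm$ is a sum of products with one factor $s$ or $d$ on every layer of some $e$, each with coefficient $\eta^{|e|}$. The even products form $h^+$ and the odd ones form $h^-$. Omitting the layer index, direct computation gives
$$\begin{aligned}
Rs&=(1+2s)h^++2d\,h^-,\\
Rd&=(1+2s)h^-+2d\,h^+,\\
2Ru&=1+s+(1+3s+2r)h^++d\,h^-,\\
Rr&=2(s+2r)h^+-2d\,h^-.
\end{aligned}\tag{S8}$$
The products that can occur are
$$s^2=\frac{1+r}2,\quad d^2=\frac{1-r}2,\quad sd=ud=0,\quad us=u,\quad rs=s,\quad rd=-d.\tag{S9}$$

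Take $A=\{a\}$ and $B=\{b\}$ with $\Theta_{a,b|C}>0$, and fix all reference spins to $+1$. Then $2\Delta=\langle d_ad_b\prod_{\mu\in C}u_\mu\rangle$. At stationarity, Eq. (S5) holds with $z=0$ for $m\ne1$, and the terms end at $m=1$. For small $\eta$ the series converges absolutely, as above. The power of $\eta$ in a term is the degree of its history. By Eqs. (S8) and (S9), every term in which $r$ never appears is nonnegative.

**Lemma 3.** *Each comb $T$ with $|T|$ steps yields a term without $r$ of value at least $(4N)^{-|T|}\eta^{\deg T}\theta(T)$.*

*Proof.* Label the spine arrows by $d$ and the tooth arrows by $s$, and go through the steps in order. A spine vertex without incoming arrows receives two deposits $d$. Replace their product by the constant $1/2$ and skip that step. Also skip steps that replace $s$ or $d$ by itself on the same layer.

Every other vertex receives one deposit and requires one of the replacements
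$$d\to d,\quad s\to s,\quad s\to dd,\quad u\to1,\quad u\to s,\quad u\to dd.$$
Here the two factors in $dd$ lie on distinct layers, one of which may be the updated layer. Each required replacement occurs in Eq. (S8), with coefficient at least $1/2$ times one $\eta$ per inter-layer arrow. The support of the monomial stays inside the live set of $T$, so $1/(\tau_\mu\Gamma)\ge c_k/(2N)$ at each move. Multiplying these bounds proves the lemma. ∎

**Lemma 4.** *If $r$ appears in a nonzero term, the reduction of Lemma 2 strictly lowers the degree of its history.*

*Proof.* Suppose the degree is unchanged. We show that $r$ never appears.

Stage 1 deletes only inter-layer arrows, so it deletes nothing, and the history has no undirected cycle. Only the terminals of $a$ and $b$ meet an odd number of odd arrows. Hence the odd arrows are exactly the spine, and they carry $d$.

Stage 2 also deletes nothing. By Eq. (S8), every unobserved move has an incoming arrow. Every vertex that is not a move has at least two deposits. So each nonterminal vertex has at least two incident arrows.

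A path deleted in Stage 3 would consist of intra-layer arrows. Its first arrow, from the spine vertex $v$, would be the only arrow entering a move of degree zero. That move must be $u\to s$, so the first deposit on $v$ is $s$. Since $v$ is not a collider, its next deposit comes from a spine arrow and is $d$. The term then vanishes because $sd=0$, a contradiction. Hence the history is itself a comb.

A first $r$ can arise only from a product of two factors or from $Ru$. In a comb, a vertex with two deposits is unobserved and has no incoming arrow and no further deposit. It is not a move, so its product was replaced by a constant. In $Ru$, the factor $r$ occurs only together with a factor on another layer. The observed vertex would then have two incoming arrows. In a comb both lie on the spine and carry $d$, so neither carries $r$. ∎

Let $j_0$ be the largest degree in $\mathcal T$, and set
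$$\Theta_\eta=\max_{T\in\mathcal T}\eta^{\deg T}\theta(T)\ge\eta^{j_0}\Theta_{a,b|C}.$$
In the following estimates the constants do not depend on $\eta$. By Lemma 3, the terms without $r$ sum to at least $\kappa\Theta_\eta$.

A term of degree $j$ has at most $j+N$ moves. If it contains $r$, Lemma 4 and Eq. (S4) show that its history has weight at most $\eta^{-\min(j-1,\,j_0)}\Theta_\eta$. For small $\eta$, the terms containing $r$ therefore have total modulus at most
$$\Theta_\eta\sum_{j\ge1}K^{j+1}\eta^{\max(1,\,j-j_0)}\le K'\eta\,\Theta_\eta.$$
Fix $\eta$ so that $K'\eta\le\kappa/2$ for all the finitely many triples $(a,b,C)$. With a new constant $\kappa$,
$$\Delta\ge\kappa\,\Theta_{a,b|C}\qquad\text{for all timescales.}\tag{S10}$$

For larger layers, split the nodes into two nonempty classes $\sigma=\pm1$. Let a jump to a node of the other class have the rate (S7) divided by the size of that class, and let jumps within a class have rate one. The spins then follow the same dynamics as before. By symmetry, the stationary law is uniform given the spins, so $\Delta$ changes only by a positive constant. We obtain positive rates $w^*\in\mathcal W$ satisfying Eq. (S10).

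This construction also computes $\Theta_{a,b|C}$. Every nonzero term without $r$ defines an open history, and Lemma 3 turns every comb into such a term with no smaller product of penalties. So $\Theta_{a,b|C}$ is the best product of penalties along such moves from $d_ad_b\prod_{\mu\in C}u_\mu$ to $1$. This is a shortest-path problem on at most $4^N$ monomials.

**Open and generic sets of rates.** For each $(a,b,C)$, keep the reference states of Eq. (S10) and set $\Phi(\epsilon,w)=f^2\Delta$. By Lemma 1(i), $\Phi$ is a polynomial, and $\Phi(\epsilon,w^*)\ge\kappa\Theta_{a,b|C}$.

Letting $z\to0^+$ in Eq. (S6) gives $|\Phi|\le K\Theta_{a,b|C}$ on the ball around $w^0$. By equivalence of norms on polynomials of bounded degree, $\|\nabla_w\Phi\|\le K\Theta_{a,b|C}$ on the unit ball around $w^*$. Hence $\Phi\ge\kappa\Theta_{a,b|C}/2$ on a neighborhood of $w^*$ that does not depend on the timescales. There $f$ is bounded. Since $I(A;B|C)\ge I(a;b|C)$, Eqs. (S1) and (S3) prove part (b).

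Write $\Phi=\sum_k\Phi_k(w)\epsilon^k$, a finite sum over multi-indices. Let $Q$ be the product, over all triples, of all sums of subsets of the $\Phi_k$ that are not identically zero. Substituting $\epsilon_\mu=\varepsilon^{q_\mu}$ turns $\Phi$ into a finite sum of powers of $\varepsilon$, whose coefficients are such subset sums.

Suppose $\Theta_{a,b|C}>0$, and let $\varepsilon^y$ be the lowest power whose coefficient is not identically zero. Evaluating at $w^*$ gives $\Theta_{a,b|C}\le K\varepsilon^y$. If $Q(w)\ne0$, this coefficient does not vanish at $w$, so $|\Phi|\ge\kappa\varepsilon^y$ for small $\varepsilon$. Together with Eqs. (S1) and (S3) and part (a), this proves part (c). ∎

**Graphical criteria.** If $C=\emptyset$, a comb has no colliders, so its spine consists of two directed paths with a common origin. Read in order, its inter-layer steps move two walkers until they first meet, and the live set consists of their positions. Omitting the intra-layer steps cannot lower the weight. Conversely, every such walk, followed by one free step, is an open history. This proves Eq. (11).

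For part (1) of the Corollary, Lemma 1(i) shows that $p^{\rm st}$ has a positive limit as $\epsilon\to0$. Sum the stationary master equation over $x_1,\dots,x_{\mu-1}$, multiply by $\tau_\mu$, and take the limit. This gives the recursion for effective operators whose solution is Eq. (4) [2]. Hence d-separation in $\mathcal G_\rho$ implies conditional independence in the limit [12].

For the converse we use the following form of d-separation [12]. Keep only $A\cup B\cup C$ and their ancestors, and delete the arrows leaving $C$. Then $C$ d-separates $A$ from $B$ exactly when no undirected path joins them.

Build a history by treating $\mu=1,\dots,N$ in order, skipping layers that are not live. For each $\nu\in\rho(\mu)$, choose a simple path $\nu=\alpha_0\to\alpha_1\to\dots\to\alpha_k\to\mu$ with $\alpha_1,\dots,\alpha_k<\mu$, and make the steps
$$(\mu,\{\mu,\alpha_k\}),\ (\alpha_k,\{\alpha_{k-1}\}),\ \dots,\ (\alpha_1,\{\alpha_0\}).$$
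When all $\nu$ have been treated, make the step $(\mu,\emptyset)$. Every step updates the fastest live layer, so the weight is one. The layers treated are $A\cup B\cup C$ and their ancestors in $\mathcal G_\rho$. Each arrow of $\mathcal G_\rho$ between them becomes a directed path between their first steps, with no terminal in its interior. If $A$ and $B$ are not d-separated, the history is therefore open and $\Theta_{A,B|C}=1$. Part (c), with all $q_\mu=1$, shows that the limiting information is positive.

For part (2), an open history projects onto an undirected walk from $A$ to $B$ in the stated subgraph. Conversely, suppose such a walk exists. First make the step $(\mu,\{\mu\})$ for each $\mu\in C$. Then make a step $(\mu,\{\mu,\nu\})$ for every link $\nu\to\mu$ of the subgraph, in an order in which $\mu$ is already live. Finally, drop all layers. The steps on each layer are connected to one another, every link appears, and no arrow leaves an observed vertex, so the history is open. Thus $\Theta_{A,B|C}>0$ exactly when the walk exists, and parts (a) and (b) complete the proof. ∎
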